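# On the Supermodularity of G-optimal Graph Subset Selection: A Counterexample and Two Repairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy selection of sampling nodes on a graph is often justified by approximate supermodularity. The main theorem of Li, Wei, Wang, Lin and Shim (arXiv:2112.15403) asserts that the G-optimal objective with shift $\mu$ is monotone decreasing and $\alpha$-supermodular with $\alpha\ge\mu(2+\mu)/(1+\mu)^2$. We cannot give a simpler proof of this theorem at full strength, because it is false: on the three-node path, $\alpha=0$ for every $\mu>0$. We give short proofs of the parts that survive, namely monotonicity and the case of bandwidth one. We then show that the bound fails at every larger bandwidth, and that the greedy guarantee derived from it fails too. Finally, we prove two replacements. The trace objective satisfies the asserted theorem with a larger constant, and a truncated greedy rule has a guarantee for the G-optimal objective itself.

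**Index Terms.** Graph signal processing, optimal experimental design, approximate supermodularity.

## I. Introduction

A bandlimited graph signal can be estimated from noisy samples on a few nodes, and the error depends on which nodes are chosen. Optimal experimental design scores each choice by a scalar function of the error covariance. The A-optimal criterion uses its trace. The G-optimal criterion, in the form studied in [1], uses its largest diagonal entry.

Such criteria are commonly minimized by greedy search. Chamon and Ribeiro [2] showed that this is near-optimal for decreasing $\alpha$-supermodular objectives. For the trace with shift $\mu$, the bound $\alpha\ge\mu^3(2+\mu)/(1+\mu)^4$ appears in [3], and [4, Theorem 3] gives $\alpha\ge\mu/(1+\mu)$. Worst-case criteria behave differently. Krause et al. [5] showed that greedy search can do arbitrarily badly on the minimum of several submodular functions.

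Li et al. [1, Theorem 1] state that their augmented G-optimal design (AGOD) objective is monotone decreasing and $\alpha$-supermodular with
$$\alpha\ge\alpha_0:=\frac{\mu(2+\mu)}{(1+\mu)^2}=1-\frac1{(1+\mu)^2}.\tag{1}$$
This paper determines how much of that statement holds. It makes two contributions.

1. **Disproof.** Monotonicity is true, but (1) holds for all graphs only at bandwidth $K=1$. For every $K\ge2$ there is an unweighted path on which no positive $\alpha$ works. Moreover, AGOD can achieve an arbitrarily small fraction of the optimal improvement.
2. **Repairs.** With the trace in place of the largest diagonal entry, the theorem holds with the larger constant $1-(1+2\mu)^{-2}$. For the original objective, a modified greedy rule has an exponentially decreasing error bound.

We know of no earlier correction of [1]. The closest work is [5], from which we take the idea behind our bad instance for greedy search and the truncation in our second repair. Other borrowed ideas are credited where they occur. No proof below relies on a result of [1].

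Section II fixes notation. Section III analyzes the G-optimal objective, Section IV gives the repairs, and Section V concludes. Proofs of the general statements are in the appendices.

## II. Preliminaries

### A. Graph Signal Processing

Consider an undirected weighted graph on $\mathcal V=\{1,\dots,N\}$ with Laplacian $L=V\Lambda V^\top$, where $V$ is orthogonal and the eigenvalues are in ascending order. Let $V_K$ consist of the first $K$ columns of $V$, and let $u_j^\top$ be its $j$-th row. Let $V_{\mathcal SK}$ consist of the rows indexed by $\mathcal S\subseteq\mathcal V$. For $\mu>0$, put
$$P(\mathcal S)=V_{\mathcal SK}^\top V_{\mathcal SK}=\sum_{j\in\mathcal S}u_ju_j^\top,\qquad Z(\mathcal S)=\mu I+P(\mathcal S).$$
Since $P(\mathcal V)=I$, in the positive semidefinite order we have
$$\mu I\preceq Z(\mathcal A)\preceq Z(\mathcal B)\preceq(1+\mu)I\qquad(\mathcal A\subseteq\mathcal B).\tag{2}$$
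We use two standard facts. Inversion reverses the order of positive definite matrices. Also, when $Z$ and $Z\pm uu^\top$ are positive definite, the Sherman–Morrison formula reads
$$(Z\pm uu^\top)^{-1}=Z^{-1}\mp\frac{Z^{-1}uu^\top Z^{-1}}{1\pm u^\top Z^{-1}u}.\tag{3}$$

### B. Problem Formulation

The AGOD objective and the trace objective are
$$g(\mathcal S)=\max\operatorname{diag}Z(\mathcal S)^{-1},\qquad t(\mathcal S)=\operatorname{Tr}Z(\mathcal S)^{-1}.$$
For a set function $h$, write $\Delta_jh(\mathcal S)=h(\mathcal S)-h(\mathcal S\cup\{j\})$. *Greedy search on $h$* starts from $\mathcal S_0=\varnothing$ and forms $\mathcal S_{l+1}$ by adding a node $j\notin\mathcal S_l$ that maximizes $\Delta_jh(\mathcal S_l)$. AGOD is greedy search on $g$.

**Definition 1** ([1], [2]). The function $h$ is *$\alpha$-supermodular* if
$$\Delta_jh(\mathcal A)\ge\alpha\,\Delta_jh(\mathcal B)\quad\text{for all }\mathcal A\subseteq\mathcal B\subseteq\mathcal V,\ j\notin\mathcal B.\tag{4}$$
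For decreasing $h$, let $\alpha(h)\ge0$ be the supremum of such $\alpha$.

Given a budget $M$, let $\mathcal S^*$ minimize $g$ among sets of size $M$, and put $g^*=g(\mathcal S^*)$. The purpose of (1) in [1] is to obtain, through the greedy bound of [2], the following guarantee for AGOD:
$$r:=\frac{g(\mathcal S_M)-g^*}{g(\varnothing)-g^*}\le e^{-\alpha_0}.\tag{5}$$

## III. Analysis of the G-optimal Objective

We begin with a small example that already disproves (1), and then give the general results.

### A. A Three-Node Counterexample

Take the unweighted path $1-2-3$ and $K=2$. The Laplacian has the simple eigenvalues $0,1,3$, so $V_K$ is determined up to column signs, which do not affect $g$:
$$L=\begin{bmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix},\qquad V_K=\begin{bmatrix}1/\sqrt3&1/\sqrt2\\1/\sqrt3&0\\1/\sqrt3&-1/\sqrt2\end{bmatrix}.$$
The four matrices we need are diagonal.

| $\mathcal S$ | $P(\mathcal S)$ | $g(\mathcal S)$ |
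|---|---|---|
| $\varnothing$ | $\operatorname{diag}(0,0)$ | $1/\mu$ |
| $\{2\}$ | $\operatorname{diag}(1/3,0)$ | $1/\mu$ |
| $\{1,3\}$ | $\operatorname{diag}(2/3,1)$ | $1/(\mu+2/3)$ |
| $\{1,2,3\}$ | $\operatorname{diag}(1,1)$ | $1/(\mu+1)$ |

Thus $\Delta_2g(\varnothing)=0<\Delta_2g(\{1,3\})$, and (4) fails for every $\alpha>0$. **Hence part (ii) of Theorem 1 of [1] is false for every $\mu>0$.**

Requiring $V_{\mathcal AK}$ to have full column rank does not help. On the five-node path with $K=2$, put $c=(5-\sqrt5)/10<2/5$. For $\mathcal A=\{2,4\}$ and $\mathcal B=\{1,2,4,5\}$,
$$P(\mathcal A)=\operatorname{diag}(2/5,c),\qquad P(\mathcal B)=\operatorname{diag}(4/5,1).$$
Node 3 adds $\operatorname{diag}(1/5,0)$, so again $\Delta_3g(\mathcal A)=0<\Delta_3g(\mathcal B)$.

The argument in [1] breaks at its first estimate of $\alpha$. With $C(\mathcal S)=Z(\mathcal S)^{-1}-Z(\mathcal S\cup\{j\})^{-1}$, one has
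$$\min\operatorname{diag}C(\mathcal S)\le\Delta_jg(\mathcal S)\le\max\operatorname{diag}C(\mathcal S).$$
So $\max\operatorname{diag}C(\mathcal A)/\min\operatorname{diag}C(\mathcal B)$, when defined, is an *upper* bound for $\Delta_jg(\mathcal A)/\Delta_jg(\mathcal B)$. It is used there as a lower bound.

### B. The Corrected Statement

**Theorem 1.** *Let $\mu>0$.*

*(i) The function $g$ is monotone decreasing.*

*(ii) If $K=1$, then $\alpha(g)\ge1$.*

*(iii) For every node $j$ with $u_j\ne0$,*
$$\alpha(g)\le\frac{(1+\mu)(1+\mu-\|u_j\|^2)}{\mu(\mu+\|u_j\|^2)}\cdot\frac{\min_{k\le K}V_{jk}^2}{\max_{k\le K}V_{jk}^2}.\tag{6}$$
*In particular, $\alpha(g)=0$ on the unweighted path whenever $N$ is odd and $2\le K\le N$.*

*Proof.* See Appendix A. ∎

The failure does not depend on exact zeros in $V_K$. A path has simple spectrum, so the right side of (6) is continuous in the edge weights near it. For fixed $\mu$, (1) therefore fails on all sufficiently small perturbations of these paths.

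Also, as $\mu\to\infty$, both $\alpha_0$ and the first factor in (6) tend to 1. A connected graph has a constant first eigenvector, so it can satisfy (1) for all $\mu$ only if every entry of $V_K$ is $\pm N^{-1/2}$.

### C. Performance Analysis of AGOD

One might hope that (5) holds for some other reason. Taking $\delta<1-e^{-\alpha_0}$ in the next result rules this out.

**Proposition 1.** *Let $\mu>0$, $M\ge2$ and $0<\delta<1$. There is a connected weighted graph with simple Laplacian spectrum on which AGOD with $K=3$ has $r\ge1-\delta$, however ties are broken.*

*Proof.* See Appendix B. ∎

## IV. Two Repairs

We can recover a guarantee by changing either the objective or the selection rule.

### A. Sampling Based on A-optimal Design

**Theorem 2.** *For every graph, bandwidth and $\mu>0$, the function $t$ is (i) monotone decreasing and (ii) $\alpha$-supermodular with*
$$\alpha=\frac{4\mu(1+\mu)}{(1+2\mu)^2}=1-\frac1{(1+2\mu)^2}>\alpha_0.$$

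*Proof.* See Appendix C. ∎

Since $\alpha_0>\mu/(1+\mu)$, this also improves the constants from [3] and [4] quoted in Section I. In particular, the comparison made in [1] is reversed: the trace objective of [3] has the better worst-case supermodularity constant. We do not claim that our constant is optimal.

### B. Sampling Based on Truncated G-optimal Design

Let $d_k(\mathcal S)=[Z(\mathcal S)^{-1}]_{kk}$ and $x_+=\max(x,0)$. For a target value $\tau$, define
$$\Phi_\tau(\mathcal S)=\sum_{k=1}^K\bigl(d_k(\mathcal S)-\tau\bigr)_+.$$
Unlike $g$, this function registers progress in every coordinate that is still above the target. The truncation is that of the Saturate algorithm [5], which was extended to weakly submodular functions in [6].

Put $\rho=\max_j\|u_j\|^2\le1$ and $\gamma=\mu/(\mu+\rho)$. The same constant arises in the analysis of trace objectives in [7], [8].

**Theorem 3.** *If $g^*\le\tau\le1/\mu$, then greedy search on $\Phi_\tau$ satisfies, for $0\le l\le N$,*
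$$g(\mathcal S_l)-\tau\le Ke^{-\gamma l/M}\bigl(g(\varnothing)-\tau\bigr).\tag{7}$$

*Proof.* See Appendix D. ∎

The rate always satisfies $\gamma\ge\alpha_0/2$, and $\gamma\ge\alpha_0$ when $\rho\le1/(2+\mu)$. The price is the factor $K$: the bound is informative only after more than $(M/\gamma)\ln K$ samples.

The value $g^*$ need not be known. For fixed $l$, a run that violates (7) certifies $\tau<g^*$. Hence $q$ bisection steps on $[0,1/\mu]$ produce a run satisfying (7) with $\tau\le g^*+2^{-q}/\mu$.

## V. Conclusion

The G-optimal objective of [1] is monotone, but for $K\ge2$ it has no positive supermodularity constant valid for all graphs, and AGOD does not satisfy the stated guarantee. The asserted constant is valid, and can be improved, for the trace. The G-optimal objective can still be controlled by truncated greedy search with additional samples. These results concern worst-case guarantees and do not bear on the experiments reported in [1].

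## Appendix A: Proof of Theorem 1

*i. Monotonicity.* If $\mathcal A\subseteq\mathcal B$, then $Z(\mathcal B)^{-1}\preceq Z(\mathcal A)^{-1}$ by (2), so no diagonal entry increases. This is the standard argument, as in [4, Lemma 2].

*ii. Bandwidth one.* Here $z=Z(\mathcal S)$ is a scalar that increases with $\mathcal S$, and $\Delta_jg(\mathcal S)=u_j^2/\bigl(z(z+u_j^2)\bigr)$ is nonincreasing in $z$.

*iii. Upper bound.* Write $u=u_j$, and take $\mathcal A=\varnothing$ and $\mathcal B=\mathcal V\setminus\{j\}$. Then $Z(\{j\})=\mu I+uu^\top$ and $Z(\mathcal B)=(1+\mu)I-uu^\top$. By (3),
$$Z(\{j\})^{-1}=\frac I\mu-\frac{uu^\top}{\mu(\mu+\|u\|^2)},\qquad Z(\mathcal B)^{-1}=\frac I{1+\mu}+\frac{uu^\top}{(1+\mu)(1+\mu-\|u\|^2)}.$$
Since $g(\varnothing)=1/\mu$ and $g(\mathcal V)=1/(1+\mu)$, taking the largest diagonal entries gives
$$\Delta_jg(\varnothing)=\frac{\min_{k\le K}V_{jk}^2}{\mu(\mu+\|u\|^2)},\qquad \Delta_jg(\mathcal B)=\frac{\max_{k\le K}V_{jk}^2}{(1+\mu)(1+\mu-\|u\|^2)}>0.$$
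Dividing proves (6).

The path has the simple eigenvalues $2-2\cos(\pi m/N)$, $m=0,\dots,N-1$, with eigenvectors $\bigl(\cos(\pi m(i-\tfrac12)/N)\bigr)_{i=1}^N$. For odd $N$ and $j=(N+1)/2$, this gives $V_{j1}\ne0$ and $V_{j2}=0$. The right side of (6) then vanishes. ∎

## Appendix B: Proof of Proposition 1

Following the idea of [5], we offer greedy search nodes that improve every coordinate, but only slightly.

*i. The graph.* Put $\varepsilon=\sqrt{\delta/M}<1$ and $a=\sqrt{4-2\varepsilon^2}$. Choose an integer $n\ge\max(M,M^2/\mu)$ and let $N=8n$. Form an $N\times3$ matrix from $n$ copies of each of the following eight rows, divided by $\sqrt N$:
$$\text{strong: }(1,\pm a,0),\ (1,0,\pm a);\qquad\text{weak: }(1,\pm\varepsilon,\pm\varepsilon)\text{ with all four sign choices}.$$
Its columns are orthonormal, and the first is constant. Complete it to an orthogonal matrix $V$, and set
$$L=V\operatorname{diag}\bigl(0,\,1+\eta,\,1+2\eta,\dots,1+(N-1)\eta\bigr)V^\top.$$
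Then $L\mathbf 1=0$, and $L\to I-\mathbf 1\mathbf 1^\top/N$ as $\eta\to0$. For small $\eta>0$, all off-diagonal entries of $L$ are therefore negative. So $L$ is the Laplacian of a connected weighted graph with simple spectrum and the prescribed $V_K$.

*ii. The objective.* Let $|\mathcal S|\le M$. The eigenvalues of $P(\mathcal S)$ are at most $\operatorname{Tr}P(\mathcal S)\le5M/N\le\mu/M$. For $0\le x\le\mu/M$,
$$\frac M{M+1}\,x\le\mu^2\Bigl(\frac1\mu-\frac1{\mu+x}\Bigr)\le x.$$
Apply this to the matrix $P(\mathcal S)$ and take the smallest diagonal entries. With $F(\mathcal S)=N\mu^2\bigl(g(\varnothing)-g(\mathcal S)\bigr)$ and $p(\mathcal S)=N\min\operatorname{diag}P(\mathcal S)$, we obtain
$$\frac M{M+1}\,p(\mathcal S)\le F(\mathcal S)\le p(\mathcal S).$$

*iii. The greedy run.* Suppose the current set consists of $m<M$ weak nodes. Adding a strong node gives $p=m\varepsilon^2$, so $F\le m\varepsilon^2$. Adding a weak node gives
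$$F\ge\frac M{M+1}(m+1)\varepsilon^2>m\varepsilon^2.$$
By induction, AGOD selects only weak nodes, and $F(\mathcal S_M)\le M\varepsilon^2=\delta$.

On the other hand, any $M$-set containing nodes of types $(1,a,0)$ and $(1,0,a)$ has $p\ge2$, so $F(\mathcal S^*)\ge1$. Hence $r=1-F(\mathcal S_M)/F(\mathcal S^*)\ge1-\delta$. ∎

## Appendix C: Proof of Theorem 2

We need a Kantorovich-type inequality due to Fujii, Izumino, Nakamoto and Seo [9], and include its short proof.

**Lemma 1.** *Let $X,Y$ be symmetric with $aI\preceq X\preceq bI$ and $X\preceq Y$, where $0<a\le b$. Then $X^2\preceq\frac{(a+b)^2}{4ab}Y^2$.*

*Proof of Lemma 1.* We have
$$X^2\preceq(a+b)X-abI\preceq(a+b)Y-abI\preceq\frac{(a+b)^2}{4ab}Y^2.$$
The first step is $(X-aI)(bI-X)\succeq0$, and the last is $\bigl((a+b)Y-2abI\bigr)^2\succeq0$. ∎

*Proof of Theorem 2.* Monotonicity follows from (2) by inverting and taking traces.

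For (ii), let $\mathcal A\subseteq\mathcal B$, $j\notin\mathcal B$ and $u=u_j$. For $0\le s\le1$, put
$$X_s=(Z(\mathcal B)+suu^\top)^{-1},\qquad Y_s=(Z(\mathcal A)+suu^\top)^{-1}.$$
Since $Z(\mathcal B)+suu^\top\preceq Z(\mathcal B\cup\{j\})$, (2) shows that Lemma 1 applies with $a=1/(1+\mu)$ and $b=1/\mu$. For these values, $4ab/(a+b)^2=\alpha$. Now $\frac d{ds}\operatorname{Tr}Y_s=-u^\top Y_s^2u$, and likewise for $X_s$. Therefore
$$\Delta_jt(\mathcal A)=\int_0^1u^\top Y_s^2u\,ds\ \ge\ \alpha\int_0^1u^\top X_s^2u\,ds=\alpha\,\Delta_jt(\mathcal B).\qquad∎$$

## Appendix D: Proof of Theorem 3

Fix $\mathcal S$, and write $Z=Z(\mathcal S)$ and $\mathcal T=\mathcal S^*\setminus\mathcal S$. Put $x_k=(d_k(\mathcal S)-\tau)_+$.

*i. One coordinate.* The inequality $(I+Q)^{-1}\succeq I-Q$ for $Q=Z^{-1/2}P(\mathcal T)Z^{-1/2}\succeq0$ gives
$$Z^{-1}-Z(\mathcal S\cup\mathcal T)^{-1}\preceq Z^{-1}P(\mathcal T)Z^{-1}.$$
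By (2), $d_k(\mathcal S\cup\mathcal T)\le d_k(\mathcal S^*)\le\tau$. Comparing $k$-th diagonal entries therefore yields $x_k\le\sum_{j\in\mathcal T}(Z^{-1}u_j)_k^2$.

By (3) and $u_j^\top Z^{-1}u_j\le\rho/\mu$, we also have $\Delta_jd_k(\mathcal S)\ge\gamma\,(Z^{-1}u_j)_k^2$ for $j\in\mathcal T$. Hence
$$\sum_{j\in\mathcal T}\Delta_jd_k(\mathcal S)\ge\gamma x_k.$$

*ii. All coordinates.* Adding $j$ lowers the $k$-th term of $\Phi_\tau$ by $\min(x_k,\Delta_jd_k(\mathcal S))$. These quantities are nonnegative and $\gamma\le1$, so
$$\sum_{j\in\mathcal T}\Delta_j\Phi_\tau(\mathcal S)\ge\sum_{k=1}^K\min\Bigl(x_k,\sum_{j\in\mathcal T}\Delta_jd_k(\mathcal S)\Bigr)\ge\gamma\,\Phi_\tau(\mathcal S).$$
If $\mathcal T$ is empty, then $\Phi_\tau(\mathcal S)=0$ and it stays zero. Otherwise, since $|\mathcal T|\le M$, some node lowers $\Phi_\tau$ by at least $\gamma\Phi_\tau(\mathcal S)/M$. Applying this at every greedy step gives
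$$g(\mathcal S_l)-\tau\le\Phi_\tau(\mathcal S_l)\le\Bigl(1-\frac\gamma M\Bigr)^l\Phi_\tau(\varnothing)\le Ke^{-\gamma l/M}\bigl(g(\varnothing)-\tau\bigr).\qquad∎$$
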